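# Constant curvature suffices for regular nonexpansive mappings on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article asks how much curvature is needed to make a given mapping nonexpansive. We call a smooth self mapping *regular* if its fixed points form a submanifold without boundary along which the normal derivative has spectral radius less than one. We prove that a regular mapping is nonexpansive for some Hadamard metric if and only if it is nonexpansive for a hyperbolic one. This happens exactly when, in some global coordinates, the fixed points form a linear subspace and the mapping strictly decreases the Euclidean norm of every other point. If such a mapping has only one fixed point, the metric can be taken flat, with a Lipschitz constant arbitrarily close to the spectral radius. If it has more, a flat metric exists only when the mapping is a product. Without smoothness, a nonexpansive mapping on a Hadamard manifold whose iterates all converge to the same point is topologically conjugate to a Euclidean contraction. We apply these results to Mann operators, resolvents and gradient steps.

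**Keywords:** fixed point problem; Hadamard manifold; hyperbolic space; nonexpansive mapping; converse of Banach's theorem

**Mathematics Subject Classification:** 47H09, 47H10, 53C20, 37C15

## 1. Introduction

Minimization, inclusion and equilibrium problems are often solved by writing them in the form
$$x=F(x),\tag{1.1}$$
where $F$ is nonexpansive. We write $\mathrm{Fix}(F)$ for the solution set. The classical method for (1.1) is due to Mann [2], and Maingé [3] added an inertial step to it. Li et al. [4] carried the Mann algorithm over to Hadamard manifolds, and Khammahawong et al. [1] proposed an inertial version in that setting.

A main reason given in [1] for leaving linear spaces is that a problem may become convex or monotone once a suitable Riemannian metric is chosen; see also [5, 6]. However, two of the three test problems of [1] are posed on manifolds isometric to Euclidean space. The third is a point reflection of $\mathbb H^3$, which is $x\mapsto -x$ in normal coordinates. All three are therefore Euclidean problems written in other coordinates. This suggests the following question.

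*Which mappings are nonexpansive for some Hadamard metric, and when does that metric have to be curved?*

To see what curvature can do, consider on $\mathbb R^2$
$$F(x,y)=\Big(x,\ \tfrac12\,y\sin x\Big),\qquad h=\cosh^2y\,dx^2+dy^2 .\tag{1.2}$$
The metric $h$ is that of the hyperbolic plane, and
$$F^*h\le\Big(1+\tfrac14\sinh^2y+\tfrac12y^2\Big)dx^2+\tfrac12dy^2\le h .$$
Hence $F$ is nonexpansive for $h$. In Section 5 we show that no homeomorphism conjugates $F$ to a nonexpansive mapping of the Euclidean plane.

The closest earlier results are the converses of Banach's theorem. Bessaga [7], Meyers [8] and Daskalakis et al. [9] construct distances for which a convergent iteration is a contraction, and Giesl [10] constructs Riemannian contraction metrics for differential equations. These results do not control curvature. Grüne et al. [11] change coordinates along the level sets of a Lyapunov function to make a stable flow exponentially stable, and we borrow that idea. Their construction and the global linearizations of [12, 13] rely on invertible dynamics. Our mappings need not be invertible, and this creates an obstruction (Example 2). Recent work that decides whether explicit mappings are nonexpansive on Hadamard manifolds, such as [14, 15], keeps the metric fixed.

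The goal of this article is to answer the question for regular mappings (Definition 1). These are smooth mappings whose fixed points form a submanifold that attracts nearby points at a linear rate. Theorem 1 gives a criterion, stated without any metric, for such a mapping to be nonexpansive for some Hadamard metric. It also shows that hyperbolic space is then always sufficient. Theorem 2 shows that flat space is sufficient when the solution is unique, and otherwise only for product mappings. Theorem 3 is a topological version for a unique attracting solution, and it needs no smoothness. To our knowledge these results are new.

Section 2 collects the tools, and Section 3 contains the main results. Section 4 gives applications. The examples of Section 5 mark the limits of the theorems, and Section 6 concludes the paper.

## 2. Preliminaries

Throughout, $M$ is a smooth manifold of dimension $m\ge1$, and smooth means $C^\infty$. A *Hadamard metric* is a Riemannian metric for which $M$ is complete, simply connected and of nonpositive sectional curvature. We call it *flat* if $M$ is isometric to $\mathbb R^m$, and *hyperbolic* if $M$ is isometric to the space $\mathbb H^m$ of curvature $-1$, with $\mathbb H^1=\mathbb R$.

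Metrics are treated as quadratic forms. A smooth mapping $F$ is $q$-Lipschitz for $h$ if and only if $F^*h\le q^2h$. It is *nonexpansive* if this holds with $q=1$, and a *$q$-contraction* if it holds with $q<1$. The same terms are used for nonsmooth mappings, with the Riemannian distance $d$.

**Definition 1.** A smooth mapping $F:M\to M$ is *regular* if

(R1) $S:=\mathrm{Fix}(F)$ is a nonempty embedded submanifold without boundary, of dimension $k<m$;

(R2) for every $z\in S$, the map induced by $DF(z)$ on $T_zM/T_zS$ has spectral radius $\nu(z)<1$.

No metric enters this definition. We put $l:=m-k$.

**Proposition 1.** [16, 17] *Let $M$ be a Hadamard manifold.*

(i) *The distance between two geodesics is a convex function of their common parameter. The function $d^2(\cdot,z)$ is smooth and geodesic convex. The fixed point set of a nonexpansive mapping is closed and geodesic convex.*

(ii) *A closed geodesic convex submanifold $S$ without boundary is totally geodesic and equals $\exp_z(T_zS)$ for each $z\in S$. Its normal exponential map is a diffeomorphism onto $M$, and normal geodesics realize the distance to $S$.*

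We shall use Fermi coordinates on $\mathbb H^m$. Let $G$ be a hyperbolic metric on $\mathbb R^k$, with $G=0$ if $k=0$. For $w$ in the open unit ball $\mathbb B^l$, put
$$s=|w|,\qquad \theta=\frac ws,\qquad \rho_0=2\operatorname{artanh}s,\qquad \sigma=\frac{d\rho_0}{ds}=\frac2{1-s^2}.$$
Then $\sinh\rho_0=\sigma s$, and
$$h_0=\cosh^2\rho_0\,G+d\rho_0^2+\sinh^2\rho_0\,|d\theta|^2=G+\sigma^2\big(s^2G+|dw|^2\big)\tag{2.1}$$
is a hyperbolic metric on $\mathbb R^k\times\mathbb B^l$.

**Lemma 1.** *For every continuous function $N$ on $\mathbb R^k$ there is a hyperbolic metric $G$ on $\mathbb R^k$ such that $|u|_G\ge N(\xi)|u|$ for all tangent vectors $u$ at all points $\xi$.*

*Proof.* Choose a smooth nondecreasing function $a\ge1$ with $a(|\xi|^2)\ge N(\xi)$. The diffeomorphism $\xi\mapsto a(|\xi|^2)\xi$ has differential $aI+2a'\xi\xi^\top\ge aI$. Compose it with an exponential map of $\mathbb H^k$, which does not shorten tangent vectors, and pull back the metric. □

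**Lemma 2.** [18] *If an $l\times l$ matrix $A$ has $\|A\|\le1$ and spectral radius less than one, then $\|A^l\|<1$.*

*Proof.* The sets $E_j=\{u:|A^ju|=|u|\}=\ker(I-(A^j)^\top A^j)$ are decreasing subspaces, and $A$ maps $E_{j+1}$ isometrically into $E_j$. If $E_{j+1}=E_j$, the spectral assumption forces $E_j=\{0\}$. Hence $E_l=\{0\}$. □

The next lemma is a form of the known smoothness of the limit mapping [19]. We include a proof.

**Lemma 3.** *Let $F=(f,g)$ be a smooth self mapping of $\mathbb R^k\times\mathbb R^l$ which fixes every point $(x,0)$, and suppose that $\|\partial_yg(x,0)\|<1$ for all $x$. Then, on a neighborhood of $\mathbb R^k\times\{0\}$, we have $F^n(p)\to(\xi(p),0)$, and $\xi$ is smooth.*

*Proof.* Write $F(x,y)=(x+\alpha(x,y)y,\ \beta(x,y)y)$ with smooth matrices $\alpha,\beta$. On a compact neighborhood of a given point $(x_0,0)$ we have $\|\beta\|\le c<1$. Orbits $(x_n,y_n)$ starting close to $(x_0,0)$ stay in this neighborhood, with $|y_n|\le c^n|y_0|$, and $x_n$ converges uniformly.

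Fix $\bar c\in(c,1)$, and let $D^j$ denote the $j$-th derivative with respect to the starting point. We show by induction on $j$ that $D^jx_n$ converges uniformly and $|D^jy_n|=O(\bar c^{\,n})$. Put $P_n=|D^jx_n|$ and $Q_n=|D^jy_n|$. When the recursion is differentiated $j$ times, each term other than $D^jx_n$, $\alpha D^jy_n$ and $\beta D^jy_n$ contains a factor $D^iy_n$ with $0\le i<j$. Thus
$$Q_{n+1}\le cQ_n+C\bar c^{\,n}(1+P_n+Q_n),$$
$$|D^jx_{n+1}-D^jx_n|\le CQ_n+C\bar c^{\,n}(1+P_n+Q_n).$$
It follows that $1+P_n+CQ_n/(1-c)$ grows by a factor of at most $1+C'\bar c^{\,n}$ at step $n$, so it is bounded. The first inequality now gives $Q_n=O(\bar c^{\,n})$, and the second gives the convergence of $D^jx_n$. □

## 3. Main results

The following notion links the conditions of our first theorem.

**Definition 2.** A *gauge* for a regular mapping $F$ consists of a diffeomorphism $(x,y):M\to\mathbb R^k\times\mathbb R^l$ with $S=\{y=0\}$ and a smooth proper function $T:M\to[0,\infty)$ such that
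$$T\circ F<T\quad\text{and}\quad YT>0\quad\text{on }M\setminus S,\qquad\text{where } Y=\sum_i y_i\frac{\partial}{\partial y_i}.$$

**Lemma 4.** *A regular mapping which is nonexpansive for a Hadamard metric has a gauge.*

*Proof.* By Proposition 1, an orthonormal frame of the normal bundle of $S$ gives global coordinates $(x,y)$. In them $r:=d(\cdot,S)$ equals $|y|$, and the rays $t\mapsto(x,ty)$ are the normal geodesics. Clearly $r\circ F\le r$.

For $z\in S$, the map $DF(z)$ has norm at most one and fixes $T_zS$ pointwise, so it preserves the normal space. By Lemma 2, $DF(z)^l$ has norm less than one there. Hence $F^l$ strictly shortens an initial piece of every normal geodesic, and $r\circ F^l<r$ on $M\setminus S$.

Fix $z_0\in S$ and set
$$T=d^2(\cdot,z_0)+\sum_{j=0}^{l-1}4^{-j}\,r^2\circ F^j .$$
This function is smooth and proper. No term increases under $F$, and at each point outside $S$ at least one term decreases.

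Now take a unit speed normal geodesic with parameter $t=r>0$. Along it $d^2(\cdot,z_0)$ is convex with zero initial derivative, so it is nondecreasing. Each $r\circ F^j$ is $1$-Lipschitz and at most $t$. Therefore
$$\frac{dT}{dt}\ge2t\Big(1-\sum_{j\ge1}4^{-j}\Big)>0.\qquad\square$$

Next, we put the mapping and the gauge into a common normal form near $S$.

**Lemma 5.** *Let $F$ be regular and have a gauge. Then there are a smooth proper function $T\ge0$, a smooth vector field $X$ on $M$, and coordinates $(\xi,w)$ which map a neighborhood of $S$ onto a neighborhood of $\mathbb R^k\times\{0\}$ with $S=\{w=0\}$, such that*

(a) *$T\circ F<T$ and $XT>0$ on $M\setminus S$;*

(b) *near $S$ we have $F(\xi,w)=(\xi,g(\xi,w))$, $T=\tau(\xi)+|w|^2$ and $X=\sum_i w_i\,\partial/\partial w_i$;*

(c) *$\|\partial_wg(\xi,0)\|<1$ for all $\xi$.*

*If $S=\{z\}$ and $\nu(z)<q<1$, we can also arrange that $\|\partial_wg(0)\|<q$.*

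*Proof.* Let $(x,y)$ and $T_0$ be a gauge, and let $A(x)$ be the derivative of $y\circ F$ with respect to $y$ at $(x,0)$. The equation $P-A^\top PA=I$ has a unique solution $P(x)$, which is positive definite and smooth in $x$. Replacing $y$ by $P(x)^{1/2}y$ leaves $Y$ unchanged and makes $\|A(x)\|<1$. If $k=0$, we use $A/q$ in this equation and get $\|A\|<q$.

Since $T_0$ is proper, there is a smooth, positive, nonincreasing function $\varepsilon$ such that $|y(F(p))|\le|y(p)|$ whenever $|y(p)|\le\varepsilon(T_0(p))$. Let $\omega$ be smooth and nondecreasing, with $\omega(t)=t$ near $0$ and $\omega$ constant on $[1,\infty)$. Put
$$\Lambda=\omega\big(|y|^2/\varepsilon(T_0)^2\big),\qquad T=T_0+\Lambda .$$
If $|y|\le\varepsilon(T_0)$ at $p$, then $F$ increases neither $|y|$ nor $1/\varepsilon(T_0)$ at $p$. Otherwise $\Lambda(p)$ is already the maximum of $\omega$. Hence $\Lambda\circ F\le\Lambda$. Also $Y\Lambda\ge0$, so $T$ is again a gauge function.

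Let $\xi$ be given by Lemma 3. Then $\xi\circ F=\xi$ near $S$. The map $(\xi,y)$ is the identity on $S$ and has invertible differential there, so it is a coordinate system near $S$. In these coordinates $F$ preserves each fiber $\{\xi=\text{const}\}$, and its derivative along the fiber at $y=0$ is $A(\xi)$.

Since $T_0$ does not increase along orbits, it has a local minimum on each fiber at $y=0$. Its quadratic part $B_0(\xi)$ there satisfies $B_0\ge0$ and $A^\top B_0A\le B_0$. Taylor's formula gives a smooth symmetric matrix $B$ with
$$T=\tau(\xi)+y^\top B(\xi,y)\,y,\qquad B(\xi,0)=B_0(\xi)+\varepsilon(T_0(\xi,0))^{-2}I .$$
Thus $B>0$ and $A^\top BA<B$ on $S$. If $k=0$ and $\varepsilon$ is chosen small enough, then even $A^\top BA<q^2B$. The coordinates $\xi$ and $w=B^{1/2}y$ now satisfy (c), the last assertion, and the first two formulas of (b).

Finally, the field $X_1=\sum_iw_i\,\partial/\partial w_i$ satisfies $X_1T=2|w|^2$. Take $X=\beta X_1+(1-\beta)Y$, where $\beta:M\to[0,1]$ is smooth, equal to one near $S$, and supported in the coordinate neighborhood. □

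The main step is the construction of the metric. Near $S$ we use (2.1) with a very large $G$. Farther out we stretch the distance to $S$ so quickly that the metric at each point dominates the metric at its image.

**Proposition 2.** *Let $F$ be regular and have a gauge. Then there is a hyperbolic metric $h$ on $M$ with $F^*h\le h$, and with $F^*h<h$ on nonzero vectors at every point of $M\setminus S$. If $S=\{z\}$ and $\nu(z)<q<1$, then $F$ is a $q$-contraction for some hyperbolic metric and for some flat metric.*

*Proof.* We use the objects of Lemma 5 and the notation of (2.1).

*Step 1. A tube and global polar coordinates.* Choose a smooth function $c:\mathbb R^k\to(0,1)$ with $c>\|\partial_wg(\cdot,0)\|$. Then choose a smooth $b:\mathbb R^k\to(0,1)$ so small that the tube $\Omega=\{s\le b(\xi)\}$ is closed in $M$, the formulas (b) hold near $\Omega$, and $\|\partial_wg\|\le c$ on $\Omega$. Since $g(\xi,0)=0$, there is a continuous function $C$ with
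$$|g|\le cs,\qquad \|\partial_\xi g\|\le C(\xi)\,s\qquad\text{on }\Omega .\tag{3.1}$$
Put
$$\Omega_0=\{s\le cb\},\qquad \Sigma=\{cb\le s\le b\},\qquad Z=M\setminus\operatorname{int}\Omega .$$
Then $F(\Omega)\subset\Omega_0$.

On each compact set $Z\cap\{T\le t\}$, the function $XT$ has a positive lower bound. Hence every integral curve of $X$ in $M\setminus S$ enters $\Omega$ in backward time. Inside $\Omega$ it is a ray. Since $X$ points outward along $\partial\Omega$, the curve crosses $\partial\Omega$ exactly once. By the same lower bound, $T\to\infty$ along it in forward time.

We extend $\xi$ and $\theta$ to be constant along these curves. This gives a submersion
$$(\xi,\theta):M\setminus S\to\mathbb R^k\times\mathbb S^{l-1}$$
whose fibers are exactly the integral curves.

*Step 2. The choice of $G$.* On $\Omega\setminus S$ put $\zeta=(s/b-c)/(1-c)$, so that $\Sigma=\{0\le\zeta\le1\}$. On $\Sigma$, both $T$ and $\zeta$ are functions of $(\xi,s)$ with positive $s$-derivative. So there is a continuous function $K(\xi)$ with
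$$|\partial_\xi T|\le K\,\partial_sT,\qquad|\partial_\xi\zeta|\le K\,\partial_s\zeta\qquad\text{on }\Sigma .\tag{3.2}$$
Let $\eta=(1-c)/2$. By Lemma 1 we can fix a hyperbolic metric $G$ on $\mathbb R^k$ such that
$$C|u|\le\eta|u|_G,\qquad K|u|\le\eta\,cb\,|u|_G .\tag{3.3}$$

*Step 3. A family of hyperbolic metrics.* Call a smooth function $\psi:\mathbb R\to\mathbb R$ *admissible* if $\psi(0)\ge0$, $\psi'\ge1$, and
$$\psi(T)\ge\rho_0,\qquad 2s\,\psi'(T)\ge\sigma\qquad\text{on }\Sigma .$$
Admissible functions exist because the sets $\Sigma\cap\{T\le t\}$ are compact.

Fix a smooth nondecreasing function $\chi$ which is $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$. For admissible $\psi$, define a smooth function on $M\setminus S$ by
$$\rho=\big(1-\chi(\zeta)\big)\rho_0+\chi(\zeta)\,\psi(T)\ \text{ on }\Omega\setminus S,\qquad\rho=\psi(T)\ \text{ on }Z .$$
On $\Sigma$ we have
$$\partial_s\rho=(1-\chi)\sigma+\chi\psi'(T)\,\partial_sT+(\psi(T)-\rho_0)\chi'\,\partial_s\zeta,$$
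$$\partial_\xi\rho=\chi\psi'(T)\,\partial_\xi T+(\psi(T)-\rho_0)\chi'\,\partial_\xi\zeta .$$
Since $\partial_sT=2s$, admissibility and (3.2) give
$$\rho\ge\rho_0,\qquad\partial_s\rho\ge\sigma,\qquad|\partial_\xi\rho|\le K\,\partial_s\rho\qquad\text{on }\Sigma .\tag{3.4}$$

Thus $X\rho>0$ on $M\setminus S$, and $\rho$ increases from $0$ to $\infty$ along each integral curve. Consequently $(\xi,\tanh(\rho/2)\,\theta)$, which equals $(\xi,w)$ on $\Omega_0\setminus S$, extends to a diffeomorphism $M\to\mathbb R^k\times\mathbb B^l$. The pullback of (2.1) is the hyperbolic metric
$$h=G+\sinh^2\rho\,\big(G+|d\theta|^2\big)+d\rho^2,\tag{3.5}$$
and $h=h_0$ on $\Omega_0$.

*Step 4. The estimate in $\Omega$.* This step is valid for every admissible $\psi$. By (3.1) and (3.3), we have $|dg|\le c|dw|+\eta s|d\xi|_G$. The triangle inequality in $\mathbb R^2$ gives
$$\big(|g|^2|d\xi|_G^2+|dg|^2\big)^{1/2}\le(c+\eta)\big(s^2|d\xi|_G^2+|dw|^2\big)^{1/2}.$$
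Now $c+\eta=1-\eta$, the function $\sigma$ increases with $s$, and $F(\Omega)\subset\Omega_0$. So (2.1) yields
$$F^*h=F^*h_0\le G+(1-\eta)^2(h_0-G)\qquad\text{on }\Omega .\tag{3.6}$$

On $\Sigma$, (3.4) and (3.3) give
$$|d\rho_0|=\sigma|ds|\le|d\rho|+\sigma K|d\xi|\le|d\rho|+\eta\sinh\rho_0\,|d\xi|_G .$$
Using $\rho_0\le\rho$ and the triangle inequality in $\mathbb R^3$, we obtain
$$(h_0-G)^{1/2}\le(1+\eta)(h-G)^{1/2}.$$
This also holds on $\Omega_0$, where $h=h_0$. Inserting it in (3.6), we get
$$F^*h\le G+(1-\eta^2)^2(h-G)\qquad\text{on }\Omega .$$
The form $h-G$ is nonnegative, and it is positive definite outside $S$. The required inequalities therefore hold on $\Omega$.

*Step 5. The estimate in $Z$.* Fix any $q\in(0,1)$. We choose $\psi$ so that $F^*h\le q^2h$ on $Z$. The form $E=G+dT^2+|d\theta|^2$ is positive definite on $Z$ and does not depend on $\psi$. By (3.5),
$$h\ge\min\{\psi(T),\psi'(T)\}^2\,E\qquad\text{on }Z .\tag{3.7}$$

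The function $T-T\circ F$ has a positive lower bound on each compact set $Z\cap\{T\le t\}$. So there is a sufficiently fine sequence $t_0<t_1<\cdots\to\infty$, with $t_1\le0$, such that
$$F(Z_j)\subset\{T\le t_{j-1}\},\qquad Z_j:=Z\cap\{t_j\le T\le t_{j+1}\},\quad j\ge1 .$$
Let $\kappa(t)=\int_0^te^{-1/u}\,du$ for $t>0$, and $\kappa(t)=0$ otherwise. Fix an admissible $\psi_*$ and set
$$\psi(t)=\psi_*(t)+\sum_{j\ge1}N_j\,\kappa(t-t_{j-1}),\qquad N_j\ge0 .$$
The sum is locally finite, and $\psi$ is admissible.

We choose the $N_j$ inductively. The numbers $N_1,\dots,N_{j-1}$ already determine $h$ on $\{T\le t_{j-1}\}$. Hence they determine $F^*h$ on the compact set $Z_j$. On the other hand, (3.7) gives
$$h\ge N_j^2\min\{\kappa(t_j-t_{j-1}),\kappa'(t_j-t_{j-1})\}^2E\qquad\text{on }Z_j,$$
whatever the later choices are. A large $N_j$ thus ensures $F^*h\le q^2h$ on $Z_j$. The sets $Z_j$ cover $Z$, so the first assertion is proved.

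*Step 6. The case $k=0$.* Take $c<q$ in Step 1. There is no variable $\xi$, so (3.4) gives $h\ge h_0$ on $\Omega$. Hence $F^*h=F^*h_0\le c^2h_0\le q^2h$ on $\Omega$, and Step 5 gives the same bound on $Z$.

For a flat metric, repeat the construction with $\rho_0=s$, $\sigma=1$, $h_0=|dw|^2$ and $h=d\rho^2+\rho^2|d\theta|^2$. This $h$ is the pullback of the Euclidean metric by the diffeomorphism $\rho\theta:M\to\mathbb R^m$. Both the estimate just given and (3.7) remain valid. □

We can now prove the characterization.

**Theorem 1.** *Let $F:M\to M$ be regular. The following statements are equivalent:*

(i) *$F$ is nonexpansive for some Hadamard metric on $M$.*

(ii) *$F$ is nonexpansive for some hyperbolic metric on $M$.*

(iii) *There is a diffeomorphism $\Phi:M\to\mathbb R^m$ which maps $\mathrm{Fix}(F)$ onto a linear subspace and satisfies $|\Phi(F(p))|<|\Phi(p)|$ for every $p\notin\mathrm{Fix}(F)$.*

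*Proof.* Clearly (ii) implies (i). Statement (i) gives a gauge by Lemma 4. Statement (iii) gives a gauge with $T=|\Phi|^2$, after a rotation of the coordinates.

Given a gauge, the metric $h$ of Proposition 2 proves (ii). Fix $z_0\in S$, and let $\Phi$ be $\exp_{z_0}^{-1}$ for $h$, written in an orthonormal basis. By Proposition 1, $\Phi(S)$ is a linear subspace. If $p\notin S$, the geodesic from $z_0$ to $p$ meets $S$ only at $z_0$, so $F$ strictly shortens it. This proves (iii). □

**Remark 1.** (i) Condition (iii) compares each point with a single solution, and it puts no bound on the derivative of $F$. The conclusion (ii) controls all pairs of points.

(ii) Multiplying a metric by a constant preserves nonexpansiveness. So the curvature $-1$ can be replaced by any negative constant.

Next, we decide when the curvature can be zero.

**Theorem 2.** *Let $F$ be regular and satisfy the conditions of Theorem 1.*

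(i) *If $\mathrm{Fix}(F)=\{z\}$, then for every $q\in(\nu(z),1)$ there is a flat metric for which $F$ is a $q$-contraction. No Riemannian metric gives a constant smaller than $\nu(z)$.*

(ii) *If $k\ge1$, then $F$ is nonexpansive for a flat metric if and only if, for some diffeomorphism $M\to\mathbb R^k\times\mathbb R^l$,*
$$F(x,y)=(x,F_1(y)),\qquad |F_1(y)|<|y|\ \text{ for }y\ne0 .$$
*In that case the eigenvalues of $DF(z)$ are the same at all fixed points $z$.*

*Proof.* (i) The first claim is in Proposition 2. The second holds because every operator norm of $DF(z)$ is at least $\nu(z)$.

(ii) Suppose that $F=(f,g)$ is nonexpansive on Euclidean space. By Proposition 1 we may assume $S=\mathbb R^k\times\{0\}$. We recall a folklore splitting argument, which uses no smoothness. For every $u\in\mathbb R^k$,
$$|f(x,y)-u|^2+|g(x,y)|^2\le|x-u|^2+|y|^2 .$$
Hence $\langle x-f(x,y),u\rangle$ is bounded above in $u$, and $f(x,y)=x$. Comparing the images of $(x,y)$ and $(x',y)$ then gives $g(x,y)=g(x',y)$.

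So $F=\mathrm{id}\times F_1$, where $F_1$ is regular and nonexpansive with one fixed point. Theorem 1(iii), applied to $F_1$, supplies the required coordinates. Conversely, given such a product form, part (i) provides a flat metric for $F_1$. We take its product with the Euclidean metric of $\mathbb R^k$. □

For a unique attracting solution, smoothness and (R2) can be dropped if we allow homeomorphisms.

**Theorem 3.** *Let $F$ be a nonexpansive self mapping of a Hadamard manifold $M$, and suppose that $F^n(p)\to z$ for all $p\in M$. Then for every $q\in(0,1)$ there is a homeomorphism $H:M\to\mathbb R^m$ such that $HFH^{-1}$ is a Euclidean $q$-contraction.*

*Proof.* The point $z$ is fixed by $F$. Put $r=d(\cdot,z)$ and $W=\sum_{j\ge0}4^{-j}\,r\circ F^j$. The function $W$ is Lipschitz, $r\le W\le\frac43r$, and $W\circ F<W$ outside $z$. Along unit speed geodesics from $z$, it increases at rate at least $2/3$.

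For unit vectors $u\in T_zM\cong\mathbb R^m$ and $t\ge0$, define
$$\Phi(\exp_z tu)=W(\exp_z tu)\,u .$$
By these properties of $W$, the map $\Phi$ is a locally Lipschitz homeomorphism onto $\mathbb R^m$, and its inverse is locally Lipschitz outside $0$. Thus $F_1=\Phi F\Phi^{-1}$ is continuous, is locally Lipschitz outside $0$, and satisfies $|F_1(y)|<|y|$ for $y\neq0$.

By compactness of annuli, there is a sequence $(t_j)_{j\in\mathbb Z}$ increasing from $0$ to $\infty$ such that $|F_1(y)|<t_{j-1}$ whenever $t_j\le|y|\le t_{j+1}$. Let $L_j$ bound the pointwise Lipschitz constant of $F_1$ on this annulus. Starting from $a_0=1$ and proceeding in both directions, choose a positive nondecreasing sequence $(a_j)$ with
$$L_j\,a_{j-1}\le q\,a_j\,\frac{t_j-t_{j-1}}{t_j}.\tag{3.8}$$
Let $\psi$ be the convex function with $\psi(0)=0$ and slope $a_j$ on $[t_{j-1},t_j]$. Put $\Psi(y)=\psi(|y|)\,y/|y|$ and $\Psi(0)=0$.

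The homeomorphism $\Psi$ stretches radial vectors by $\psi'(t)$ and tangential vectors by $\psi(t)/t\le\psi'(t)$, where $t=|y|$. Both factors are nondecreasing in $t$. Hence $\Psi$ is $a_{j-1}$-Lipschitz on the ball of radius $t_{j-1}$. Near the image of a point with $|y|>t_j$, the inverse $\Psi^{-1}$ is Lipschitz with constant
$$\frac{t_j}{\psi(t_j)}\le\frac{t_j}{a_j(t_j-t_{j-1})}.$$
By (3.8), the continuous map $\Psi F_1\Psi^{-1}$ has pointwise Lipschitz constant at most $q$ outside $0$. It is therefore $q$-Lipschitz on every segment, and we take $H=\Psi\Phi$. □

## 4. Applications

### 4.1. Mann operators

Let $F$ be nonexpansive on a Hadamard manifold, and let $\gamma\in(0,1)$. The averaging step of the algorithms in [1, 4] is
$$F_\gamma(p)=\exp_p\big((1-\gamma)\exp_p^{-1}F(p)\big).$$
This mapping is nonexpansive by Proposition 1(i), and it has the same fixed points as $F$. If a fixed point exists, the iterates of $F_\gamma$ converge to one [4].

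**Corollary 1.** (i) *If $F$ has exactly one fixed point, then $F_\gamma$ is topologically conjugate to a Euclidean contraction.*

(ii) *Suppose that $F$ is smooth, satisfies (R1), and has $\ker(I-DF(z))=T_zS$ for all $z\in S$. Then $F_\gamma$ is nonexpansive for a hyperbolic metric. If $S$ is a point, $F_\gamma$ is a contraction for a flat metric.*

*Proof.* Part (i) follows from Theorem 3. In (ii), $DF(z)$ preserves the normal space, and its eigenvalues $\mu$ there satisfy $|\mu|\le1$ and $\mu\ne1$. The corresponding eigenvalues $\gamma+(1-\gamma)\mu$ of $DF_\gamma(z)$ lie in the open unit disc. So $F_\gamma$ is regular, and Theorems 1 and 2 apply. □

### 4.2. Inclusion problems

Let $A$ be a monotone multivalued vector field on a Hadamard manifold. For $\mu>0$, its resolvent $J=J_\mu^A$ is defined by $\exp_{J(p)}^{-1}p\in\mu A(J(p))$. It is single-valued and nonexpansive on its domain, and $\mathrm{Fix}(J)=A^{-1}(\mathbf 0)$ [20].

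**Corollary 2.** *If $A^{-1}(\mathbf 0)=\{z\}$ and $J$ is defined on all of $M$, then $J$ is topologically conjugate to a Euclidean contraction.*

*Proof.* By monotonicity, the angle at $J(p)$ between $p$ and $z$ is at least $\pi/2$. Hence
$$d^2(J(p),z)+d^2(p,J(p))\le d^2(p,z).$$
So every orbit is bounded and all its cluster points are fixed. It therefore converges to $z$, and Theorem 3 applies. □

### 4.3. Nonconvex minimization problems

Theorem 1 also makes some nonconvex problems nonexpansive.

**Corollary 3.** *Let $\varphi:\mathbb R^m\to\mathbb R$ be smooth, with $L$-Lipschitz gradient. Suppose that its minimizers form a proper linear subspace $S$, that its Hessian at each point of $S$ is positive definite on $S^\perp$, and that*
$$\langle\nabla\varphi(p),p\rangle\ge\varphi(p)-\min\varphi\qquad\text{for all }p .$$
*Then, for $0<\alpha<1/L$, the gradient step $F(p)=p-\alpha\nabla\varphi(p)$ is nonexpansive for a hyperbolic metric. A flat metric works if $S=\{0\}$. No flat metric works if the eigenvalues of the Hessian vary along $S$.*

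*Proof.* The standard bound $|\nabla\varphi|^2\le2L(\varphi-\min\varphi)$ gives
$$|F(p)|^2\le|p|^2-2\alpha(1-\alpha L)(\varphi(p)-\min\varphi).$$
So $\mathrm{Fix}(F)=S$, and Theorem 1(iii) holds with $\Phi=\mathrm{id}$. The normal eigenvalues of $DF$ lie in $(0,1)$, so $F$ is regular. Now apply Theorems 1 and 2. □

For instance, take $\varphi(x,y)=y^2(1+\delta u(x,y))$, where $u$ is smooth, compactly supported and not identically zero on $\{y=0\}$. For small $\delta>0$, its gradient step is nonexpansive for a hyperbolic metric and for no flat one.

## 5. Examples

**Example 1.** *Curvature can be necessary, even topologically.* The mapping (1.2) is regular and nonexpansive on $\mathbb H^2$. Suppose that a homeomorphism conjugates it to a nonexpansive mapping $\widetilde F$ of $\mathbb R^2$. Then $\mathrm{Fix}(\widetilde F)$ is closed, convex and homeomorphic to $\mathbb R$, so it is a line. The splitting argument of Theorem 2 gives $\widetilde F=\mathrm{id}\times F_1$.

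Thus $\widetilde F$ acts in the same way on each of the sets $\{p:\widetilde F^n(p)\to z\}$, $z\in\mathrm{Fix}(\widetilde F)$. For (1.2) these sets are the vertical lines. The mapping is constant on the line $x=0$ and injective on the line $x=\pi/2$, which is a contradiction.

**Example 2.** *A regular mapping with convergent iterates need not admit any Hadamard metric.* Let $m\ge2$ and $|p_0|=5$. Let $D$ be the closed ball of radius $1$ about $p_0$, and $\Gamma$ the sphere of radius $2$ about $p_0$. For $(t,u)\in\mathbb R\times\mathbb R^{m-1}$, put
$$\Pi(t,u)=p_0+(1+4e^t)\exp_{-p_0/5}(u),$$
where $\exp$ is the exponential map of the unit sphere. Then $\Pi$ maps $\mathbb R^m$ smoothly onto $\mathbb R^m\setminus D$, and $\Pi(0)=0$.

Take a smooth function $\beta$ supported in $D$ and equal to one near $p_0$. Define
$$F(p)=\Pi\big(N\beta(p)(p-p_0)\big),$$
with $N$ so large that $F(D)\supset\Gamma$. The mapping $F$ vanishes outside $D$ and takes no value in $D$. Hence $F\circ F=0$, and $F$ is regular with $\mathrm{Fix}(F)=\{0\}$. If $h_E$ is the Euclidean metric and $q\in(0,1)$, then $F$ is a $q$-contraction for the complete metric $h_E+q^{-2}F^*h_E$.

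Suppose that $F$ were nonexpansive for a Hadamard metric, and put $r=d(\cdot,0)$. Since $F(D)\supset\Gamma$, we would have $\max_\Gamma r\le\max_Dr$. But $r$ has no local maximum on a Hadamard manifold. Its maximum over the ball bounded by $\Gamma$ is therefore attained only on $\Gamma$, and $\max_Dr<\max_\Gamma r$. This is a contradiction.

**Example 3.** *Uniqueness of the fixed point is not enough for a Euclidean model.* Let $P$ be the metric projection onto an ideal triangle $\Delta\subset\mathbb H^2$. Let $F$ be $P$ followed by the rotation of $\Delta$ through $2\pi/3$. Then $F$ is nonexpansive with exactly one fixed point, and $\mathrm{Fix}(F^3)=\Delta$.

The complement of $\Delta$ has three components, while the complement of a closed convex subset of $\mathbb R^2$ has at most two. So $F$ is not topologically conjugate to any Euclidean nonexpansive mapping. Its Mann operators are, by Corollary 1.

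**Remark 2.** Group the regular self mappings of $\mathbb R^2$ according to the metrics for which they are nonexpansive. Theorem 1 and Examples 1 and 2 give
$$\text{flat}\ \subsetneq\ \text{hyperbolic}\ =\ \text{Hadamard}\ \subsetneq\ \text{complete Riemannian}.$$

## 6. Conclusions

We have determined which regular mappings can be made nonexpansive by a Hadamard metric. Constant curvature always suffices for them. Negative curvature is needed only when there is more than one solution, and then it is needed for every mapping that is not a product of the form in Theorem 2.

Our metrics are built from the solution set, so the theorems are existence results and do not give new algorithms. Solution sets with boundary are not covered. We do not know whether every nonexpansive mapping with a fixed point on a Hadamard manifold is topologically conjugate to a nonexpansive mapping of hyperbolic space.
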